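# Adaptive Wavelet Estimation in the Convolution Structure Density Model with an Unknown Contamination Probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Zeng bounded the $L^p$ risk of a non-linear wavelet estimator in the model $Z=X+\varepsilon Y$, assuming that $\alpha=P\{\varepsilon=1\}$ is known. We study when this assumption can be dropped. As in their work, the noise density $g$ is known, $1\le p<\infty$, and the density of $X$ is supported in a known interval $[-M,M]$ and lies in a ball of $B^s_{r,q}$, with $s$ between $1/r$ and the regularity of the wavelet. To every $g$ and every $\alpha<1$ we attach a critical radius $M_g(\alpha)\in(0,\infty]$. If $M<M_g(\alpha)$, an estimator using neither $\alpha$ nor the Besov parameters attains the minimax rate of the model with known $\alpha$, locally uniformly in $\alpha$ and with no logarithmic loss. If $M>M_g(\alpha)$, no estimator converges locally uniformly faster than $n^{-1/3}$ on large balls, whatever the smoothness. The radius is infinite for normal, centred Laplace, exponential and Cauchy noise, and finite for bounded noise. At $\alpha=1$, under the Fourier condition of Cao and Zeng, the same estimator improves their bound by a power of $\ln n$.

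**Keywords:** generalized deconvolution; unknown contamination probability; adaptive density estimation; wavelet; Besov space

## 1. Introduction

Wavelet thresholding is a standard way to estimate a density of unknown smoothness. Donoho et al. [1] proved that it is nearly optimal over Besov balls for direct observations. Fan and Koo [2] and Li and Liu [3] obtained corresponding results when every observation carries an additive error.

Often only a part of the sample is measured with error. One then observes i.i.d. copies $Z_1,\dots,Z_n$ of
$$Z=X+\varepsilon Y,\tag{1}$$
where $X,Y,\varepsilon$ are independent, $X$ has an unknown density $f$, $Y$ has a known density $g$, and $\varepsilon$ is a Bernoulli variable with parameter $\alpha$. With
$$Du:=g*u-u,\qquad T_au:=u+aDu=(1-a)u+a\,g*u,$$
the density of $Z$ is $h=T_\alpha f$. Hesse [4] introduced this model. Lepski and Willer [5,6] gave lower bounds and adaptive kernel estimators over anisotropic Nikol'skii classes. Lepski [7] obtained adaptation without logarithmic loss when smoothness and risk are measured in the same norm.

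Cao and Zeng [8] treated model (1) by wavelets. Write $u^{ft}(t)=\int u(x)e^{-itx}dx$. They assume $\inf_t|1-\alpha+\alpha g^{ft}(t)|>0$ when $\alpha<1$, and
$$|g^{ft}(t)|\gtrsim(1+t^2)^{-\beta/2}\tag{2}$$
when $\alpha=1$. Put $\beta(1)=\beta$ and $\beta(\alpha)=0$ for $\alpha<1$. Their main result [8, Theorem 2] is
$$\sup_{f\in B^s_{r,q}(L,M)}E\|\hat f_n^{non}-f\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}{n}\Big)^{\theta p},\tag{3}$$
where the Besov ball is defined below and
$$\theta:=\min\Big\{\frac{s}{2s+2\beta(\alpha)+1},\ \frac{s-1/r+1/p}{2(s-1/r)+2\beta(\alpha)+1}\Big\}.$$

The estimators of [6–8] require the value of $\alpha$, although the labels $\varepsilon$ are never observed. Unknown parameters have been handled in related models. Schwarz and Van Bellegem [9] identify the variance of a normal error through a restriction on the support of $X$. Gugushvili et al. [10] estimate the parameter of a Bernoulli variable that multiplies the signal. Patra and Sen [11] estimate the weight in a mixture with one known component. In (1) both components, $f$ and $f*g$, are unknown, and we know of no earlier risk bound for unknown $\alpha$.

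In this paper we remove the knowledge of $\alpha$ from (3), sharpen the rate, and show where the removal becomes impossible. The answer depends on the following quantity.

**Definition 1.** A real function $w\in L^1(\mathbb R)$ is an *$(\alpha,R)$-witness* if $w$ and $g*w$ vanish outside $[-R,R]$ and $T_\alpha w$ is a probability density. The *critical radius* is
$$M_g(\alpha):=\inf\{R>0:\text{ an }(\alpha,R)\text{-witness exists}\},\qquad\inf\emptyset:=\infty.$$

A witness has integral one. Convolving it with a $C^\infty$ density supported in $[-\eta,\eta]$ gives a $C^\infty$ witness for $(\alpha,R+\eta)$. Multiplying $Y$ by $\sigma>0$ multiplies $M_g$ by $\sigma$.

**Proposition 1.**

(a) $M_g(\alpha)>0$ *for every $g$ and every $\alpha<1$.*

(b) $M_g(\alpha)=\infty$ *for all $\alpha<1$ in each of these cases:*

- $Ee^{c|Y|}=\infty$ *for all $c>0$;*
- $|g^{ft}(t)|\lesssim e^{-c|t|}$ *for some $c>0$;*
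- $g^{ft}(t)=(1+it)^{-\kappa}$ *or $(1+t^2)^{-\kappa}$, where $\kappa>0$ is not an even integer.*

(c) *In the last two families, $M_g(1)=0$ for integer $\kappa$, and $M_g(\alpha)<\infty$ for even $\kappa$ and $0<\alpha<1$. For $g^{ft}(t)=(1+it)^{-2}$ and $0<\alpha<1$, one has $M_g(\alpha)=\frac\pi2\sqrt{(1-\alpha)/\alpha}$.*

(d) *If $g$ has compact support, then $M_g(\alpha)=\frac12\operatorname{diam}(\{0\}\cup\operatorname{supp}g)$ for all $\alpha$.*

Throughout, $x\lesssim y$ means $x\le Cy$ with $C$ independent of $n$, $f$ and the resolution level, and $x\sim y$ means $x\lesssim y\lesssim x$. The sample size is always taken large enough.

Fix a compactly supported orthonormal scaling function $\varphi$ and wavelet $\psi$ of class $C^m$. Here $m\ge2$, and $m\ge\beta+2$ whenever (2) is assumed. Set $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$, and define $\psi_{jk}$ likewise.

**Lemma 1** ([12]). *For $1\le t\le\infty$, $\ \|\sum_kx_k\psi_{jk}\|_t\sim2^{j(1/2-1/t)}\|x\|_t$. The same holds for $\varphi$.*

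For $0<s<m$ we use the wavelet form of the Besov norm [12],
$$\|f\|_{B^s_{r,q}}:=\|(\langle f,\varphi_{0k}\rangle)_k\|_r+\|(c_j)_{j\ge0}\|_q,\qquad c_j:=2^{j(s+\frac12-\frac1r)}\|(\langle f,\psi_{jk}\rangle)_k\|_r .$$
The ball $B^s_{r,q}(L,M)$ consists of the densities supported in $I:=[-M,M]$ with norm at most $L$. For $s>1/r$ its members are uniformly bounded and uniformly Hölder continuous.

We now construct the estimator. Let $A\subseteq[0,1]$ be a closed set known to contain $\alpha$. The case of main interest is $A=[0,1]$, while $A=\{\alpha\}$ is the setting of [8].

Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\delta_n=n^{-1/2}\ln n$. Let $\hat\Phi$ be the empirical distribution function of $Z_1,\dots,Z_{n_1}$, and let $\mathcal F$ be the set of distribution functions of laws on $I$. Define
$$\hat\alpha:=\max\{a\in A:\ \|\hat\Phi-T_aF\|_\infty\le\delta_n\text{ for some }F\in\mathcal F\},\tag{4}$$
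$$\hat H:=1+n^{1/4}\sup_x\big[\hat\Phi(x+n^{-1/4})-\hat\Phi(x)\big],$$
with $\max\emptyset:=0$. Under weak convergence $\mathcal F$ is compact, and the constraint in (4) is jointly closed in the data, $a$ and $F$. Hence the maximum is attained and $\hat\alpha$ is measurable.

Let $T_a^*$ be $T_a$ with $g$ replaced by $\check g:=g(-\cdot)$. Functions on $I$ are extended by zero. For $a<1$ define
$$S_au:=1_I\,T_a^*T_au\quad(u\in L^\infty(I)),\qquad K_au:=T_aS_a^{-1}(1_Iu).$$
Under (2), define $K_1$ by $(K_1u)^{ft}=u^{ft}/\overline{g^{ft}}$. Lemma 2 shows that $S_a$ is invertible and provides a known bound $\Gamma(a)$ for these operators.

Take $j_0=\lceil(\log_2n)/(4m)\rceil$ and $j_1=\lfloor\log_2(n/\ln n)\rfloor$. Write $\vartheta_{j_0-1,k}=\varphi_{j_0k}$, and $\vartheta_{jk}=\psi_{jk}$ for $j\ge j_0$. The set $\Lambda_j=\{k:\operatorname{supp}\vartheta_{jk}\cap I\ne\emptyset\}$ has $N_j\sim2^j$ elements. For $j_0-1\le j\le j_1$, $k\in\Lambda_j$ and $1\le i\le N_j$, put
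$$y_{jk}:=\frac1{n_2}\sum_{l>n_1}(K_{\hat\alpha}\vartheta_{jk})(Z_l),\qquad\sigma_j:=\Gamma(\hat\alpha)2^{j\beta(\hat\alpha)}\sqrt{\hat H/n_2},$$
$$\lambda_{ji}:=20\gamma\,\sigma_j\sqrt{\ln(eN_j/i)},\qquad\gamma:=5m(p+2).$$
If $|y_{jk}|$ is the $i$-th largest modulus on level $j$, with ties broken by $k$, set $\tilde y_{jk}=\operatorname{sign}(y_{jk})(|y_{jk}|-\lambda_{ji})_+$. Finally,
$$\tilde f_n:=\sum_{j=j_0-1}^{j_1}\sum_{k\in\Lambda_j}\tilde y_{jk}\vartheta_{jk},\qquad\hat f_n:=1_I\min\{(\tilde f_n)_+,\ln n\}.\tag{5}$$
If $\hat\alpha=1$ and (2) is not assumed, set $\hat f_n=0$. With $A=[0,1]$, the estimator uses none of $\alpha,s,r,q,L$.

To state the results, let $\omega:=(s+\beta(\alpha)+\frac12)r-(\beta(\alpha)+\frac12)p$ and
$$\rho_n(\alpha):=\begin{cases}n^{-\theta p},&\omega>0,\\ (\ln n/n)^{\theta p}(\ln n)^{(1-r/q)_+},&\omega=0,\\ (\ln n/n)^{\theta p},&\omega<0.\end{cases}$$
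In all three theorems, $r,p\in[1,\infty)$, $q\in[1,\infty]$, $1/r<s<m$, and $g$ is any density unless stated otherwise.

**Theorem 1.** *Let $\alpha_0\in A$ and $L>0$. The estimator (5) satisfies*
$$\sup_{\alpha\in U}\ \sup_{f\in B^s_{r,q}(L,M)}E_{\alpha,f}\|\hat f_n-f\|_p^p\lesssim\rho_n(\alpha_0)$$
*in each of the following cases:*

(i) *$\alpha_0<1$, $M<M_g(\alpha_0)$, and $U$ is a small enough neighbourhood of $\alpha_0$ in $A$;*

(ii) *$\alpha_0=1$, condition (2) holds, and $U=\{1\}$;*

(iii) *$\alpha_0<1$ and $A=U=\{\alpha_0\}$.*

The next result shows that the restriction on $M$ in (i) is sharp. Infima are taken over all estimators.

**Theorem 2.** *Let $\alpha_0\in[0,1]$, and let $\nu\ge1$ be an integer with $M>(2\nu-1)M_g(\alpha_0)$. If $L$ is large enough, then for every neighbourhood $U$ of $\alpha_0$ in $[0,1]$,*
$$\inf_{\bar f_n}\sup_{\alpha\in U}\sup_{f\in B^s_{r,q}(L,M)}E_{\alpha,f}\|\bar f_n-f\|_p^p\gtrsim\begin{cases}n^{-p/(\nu+2)},&\alpha_0<1,\\ n^{-p/(\nu+1)},&\alpha_0=1.\end{cases}$$

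For $\alpha<1$, knowing $\alpha$ does not allow a better rate than that of Theorem 1.

**Theorem 3.** *If $\alpha<1$ is known and $L$ is large enough, then*
$$\inf_{\bar f_n}\sup_{f\in B^s_{r,q}(L,M)}E_{\alpha,f}\|\bar f_n-f\|_p^p\gtrsim\rho_n(\alpha).$$

**Remark 1.** Let $\alpha_0<1$ and $M\ne M_g(\alpha_0)$. The minimax rates for known $\alpha$ are attainable on all the Besov balls, uniformly near $\alpha_0$, if and only if $M<M_g(\alpha_0)$. For necessity, take $\nu=1$, $r=p$ and $s>1$, so that $\theta>1/3$. If $M_g(\alpha_0)<\infty$, larger values of $\nu$ show that adaptation fails for any given $(s,r,p)$ once $M$ and $L$ are large.

**Remark 2.** For normal, centred Laplace, exponential, logistic, Cauchy and Student noise, Theorem 1(i) holds for every $M$, and hence uniformly on compact subsets of $[0,1)$. For centred Laplace noise, the estimator with $A=[0,1]$ attains $\rho_n(\alpha)$ at every $\alpha\in[0,1]$. Since $M_g(1)=0$ there, Theorem 2 shows that $U=\{1\}$ in (ii) cannot be replaced by a neighbourhood of $1$.

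**Remark 3.** Cases (ii) and (iii) cover all situations of [8, Theorem 2], and need no Fourier condition for $\alpha<1$. The gain over (3) is a factor $(\ln n)^{p+\theta p}$ for $\omega>0$, at least $(\ln n)^{p-1}$ for $\omega=0$, and $(\ln n)^p$ for $\omega<0$. In dimension one and outside their tail zone, Lepski and Willer [6] obtain $(\ln n/n)^{\theta p}$ for known $\alpha$, with a further factor $\ln n$ when $\omega=0$. Our bound is smaller when $\omega>0$, or when $\omega=0$ and $q<\infty$. Their results also cover several dimensions, unbounded supports and $s\le1/r$, which ours do not.

**Remark 4.** The main contribution is the pair formed by Theorem 1(i)–(ii) and Theorem 2. Several tools come from earlier work.

- Taking an extreme parameter value compatible with the empirical distribution, as in (4), follows Donoho [13] and Patra and Sen [11].
- Meister [14] used compact support to cope with zeros of $g^{ft}$.
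- Thresholds of order $\sqrt{\ln(eN/i)}$ come from Abramovich et al. [15]. Johnstone and Paul [16] used related penalties in Gaussian inverse problems, and Lemma 4 is modelled on the Gaussian bounds of Bellec et al. [17].
- Apart from the factor $(\ln n)^{(1-r/q)_+}$, Theorem 3 follows from the lower bounds of [1], because $Z$ is a randomization of $X$; see also [5].

## 2. Preliminaries

We first show that $T_a$ has a stable inverse on functions supported in $I$.

**Lemma 2.** *For $a<1$, $S_a$ is invertible on $L^\infty(I)$. There is a function $\Gamma\ge1$, determined by $g$, $M$ and the wavelet basis, and continuous on $[0,1)$, with the following properties. Let $u=\sum_{k\in\Lambda_j}x_k\vartheta_{jk}$. If $a<1$, or if $a=1$ and (2) holds, then $T_a^*K_au=u$ on $I$ and*
$$\|K_au\|_2\le\Gamma(a)2^{j\beta(a)}\|x\|_2,\qquad\|K_au\|_\infty\le\Gamma(a)2^{j(\beta(a)+1/2)}\|x\|_2.\tag{6}$$
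*If $a<1$, then for every bounded $V$ vanishing outside $I$,*
$$\|K_a\vartheta_{jk}\|_1\le\Gamma(a)2^{-j/2},\qquad\|V\|_\infty\le\Gamma(a)\|T_aV\|_\infty.\tag{7}$$

**Proof.** Let $a<1$. Then $S_av=(1-a)^2v+1_I(k_a*v)$, where
$$k_a=a(1-a)(g+\check g)+a^2g*\check g$$
is even and integrable. Translation is continuous in $L^1$, so $v\mapsto1_I(k_a*v)$ is compact on $L^\infty(I)$ by the Arzelà–Ascoli theorem.

Suppose $S_av=0$. Then $\|T_av\|_2^2=\langle S_av,v\rangle=0$, so $(1-a+ag^{ft})v^{ft}=0$. The first factor is non-zero near the origin and $v^{ft}$ is entire. Hence $v=0$, and $S_a$ is invertible by the Fredholm alternative.

The norm $\Gamma_0(a)$ of $S_a^{-1}$ on $L^\infty(I)$ is continuous in $a$, since $a\mapsto S_a$ is norm continuous. As $k_a$ is even, $S_a$ on $L^\infty(I)$ is the adjoint of $S_a$ on $L^1(I)$. So the latter is invertible too, and its inverse has the same norm. Both $T_a$ and $T_a^*$ are contractions on every $L^t$. By the Riesz–Thorin theorem,
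$$\|K_au\|_t\le\Gamma_0(a)\|u\|_t\qquad(t=1,2,\infty).$$
Moreover, $1_IT_a^*K_au=1_Iu$ and $V=S_a^{-1}1_IT_a^*(T_aV)$. With Lemma 1, all claims for $a<1$ follow on taking $\Gamma$ to be a fixed multiple of $\Gamma_0$.

Now let $a=1$. The identity $T_1^*K_1u=u$ is immediate. We have $\|u\|_2=\|x\|_2$, and $\|u^{(m)}\|_2\lesssim2^{jm}\|x\|_2$ because the supports have bounded overlap. By interpolation, the Sobolev norms satisfy $\|u\|_{H^t}\lesssim2^{jt}\|x\|_2$ for $0\le t\le m$. Condition (2) therefore gives
$$\|K_1u\|_2\lesssim2^{j\beta}\|x\|_2,\qquad\|(K_1u)'\|_2\lesssim2^{j(\beta+1)}\|x\|_2 .$$
The inequality $\|v\|_\infty^2\le2\|v\|_2\|v'\|_2$ completes (6). □

The next lemma is the key step. Below the critical radius, $\alpha$ is a Lipschitz function of the law of $Z$, without any smoothness of the law of $X$.

**Lemma 3.** *Let $\alpha_0<1$ and $M<M_g(\alpha_0)$. There are $c>0$ and a compact neighbourhood $U_0$ of $\alpha_0$ in $[0,1)$ such that*
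$$\|T_aF-T_\alpha G\|_\infty\ge c\,|a-\alpha|\qquad\text{for all }\alpha\in U_0,\ a\in[0,1],\ F,G\in\mathcal F.$$

**Proof.** Otherwise there are $\alpha_l\to\alpha_0$, $a_l\ne\alpha_l$ and $F_l,G_l\in\mathcal F$ with $\|T_{a_l}F_l-T_{\alpha_l}G_l\|_\infty/|a_l-\alpha_l|\to0$. The function $V_l:=(G_l-F_l)/(a_l-\alpha_l)$ vanishes outside $I$, and
$$DF_l-T_{\alpha_l}V_l=\frac{T_{a_l}F_l-T_{\alpha_l}G_l}{a_l-\alpha_l}\to0\quad\text{uniformly}.$$
Since $\|DF_l\|_\infty\le1$, (7) shows that $(V_l)$ is bounded in $L^\infty$.

Along a subsequence, $F_l\to F\in\mathcal F$ almost everywhere and $V_l\to V$ in the weak-star topology, with $V=0$ outside $I$. Convolution with $g$ is weak-star continuous, so $DF=T_{\alpha_0}V$ almost everywhere.

Take a $C^\infty$ density $\chi$ supported in $[-\eta,\eta]$, where $M+\eta<M_g(\alpha_0)$. Put $f=F*\chi'$ and $v=V*\chi'$. Both vanish outside $[-M-\eta,M+\eta]$, the function $f$ is a density, and $Df=T_{\alpha_0}v$. For $w:=f-\alpha_0v$, this identity gives
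$$g*w=f+(1-\alpha_0)v,\qquad T_{\alpha_0}w=f.$$
Thus $w$ is an $(\alpha_0,M+\eta)$-witness, a contradiction. □

The random errors are controlled by the following inequality.

**Bousquet's inequality** ([18]). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. and $W=\max_\phi\sum_l\phi(\zeta_l)$, where $\phi$ runs over a finite class with $E\phi(\zeta_1)=0$, $|\phi(\zeta_1)|\le B$ and $nE\phi(\zeta_1)^2\le v$. For $y>0$,*
$$P\big\{W\ge EW+\sqrt{2y(v+2B\,EW)}+By/3\big\}\le e^{-y}.$$

For $x\in\mathbb R^N$, let $x_1^*\ge\dots\ge x_N^*$ be the ordered moduli of its coordinates.

**Lemma 4.** *Let $\xi=\sum_l\zeta_l$ be a sum of i.i.d. centred vectors in $\mathbb R^N$. Suppose that $\|\zeta_l\|_2\le3/\sqrt{\ln(eN)}$ and $E\langle x,\xi\rangle^2\le\|x\|_2^2$ for all $x$. For $\gamma\ge1$, with probability at least $1-N(eN)^{-\gamma}$,*
$$\xi_i^*\le12\gamma\sqrt{\ln(eN/i)}\qquad(1\le i\le N).$$

**Proof.** Put $\ell_i=\ln(eN/i)$, $B=3/\sqrt{\ell_1}$ and $W_i=i^{-1/2}\sum_{l\le i}\xi_l^*$. Then $W_i$ is the maximum of $\langle x,\xi\rangle$ over the unit vectors with $i$ coordinates equal to $\pm i^{-1/2}$.

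Let $t=\sqrt{\ell_i}$, so that $tB\le3$. Since $e^z\le1+z+2z^2$ for $|z|\le3$, we have $Ee^{\pm t\xi_k}\le e^{2t^2}$. Jensen's inequality gives
$$\exp(t\,EW_i/\sqrt i)\le\frac1i\sum_{k=1}^NEe^{t|\xi_k|}\le\frac{2N}ie^{2\ell_i}\le e^{3\ell_i}.$$
Hence $EW_i\le3\sqrt{i\ell_i}$.

Apply Bousquet's inequality with $v=1$ and $y=\gamma\ell_1$, and use $2\sqrt{yB\,EW_i}\le EW_i+By$. Outside an event of probability at most $(eN)^{-\gamma}$,
$$W_i\le2EW_i+\sqrt{2y}+\tfrac43By\le6\sqrt{i\ell_i}+(\sqrt{2\gamma}+4\gamma)\sqrt{\ell_1}\le12\gamma\sqrt{i\ell_i},$$
because $i\ell_i\ge\ell_1$. Since $\xi_i^*\le W_i/\sqrt i$, a union bound finishes the proof. □

**Lemma 5.** *Let $y=z+\Delta\in\mathbb R^N$, with $\Delta^*_{\lceil i/2\rceil}\le\lambda_i$ for $1\le i\le N$. Obtain $\tilde y$ by soft thresholding the coordinate of $y$ with the $i$-th largest modulus at $\lambda_i$. Then, for $1\le t\le\infty$,*
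$$\|\tilde y-z\|_t\le\min\{2\|\lambda\|_t,\ 3\|z\|_t\}.$$

**Proof.** The first bound follows from $\|\tilde y-y\|_t\le\|\lambda\|_t$ and $\Delta_i^*\le\lambda_i$.

For the second, let $d=\lceil i/2\rceil$. At most $2(d-1)<i$ indices satisfy $|z_k|>z_d^*$ or $|\Delta_k|>\Delta_d^*$. Hence $y_i^*\le z_d^*+\Delta_d^*$, and $(y_i^*-\lambda_i)_+\le z_d^*$. Each $d$ arises from at most two values of $i$, so $\|\tilde y\|_t\le2\|z\|_t$. □

## 3. Proofs of Main Results

We prove Proposition 1 first and then the three theorems.

**Proof of Proposition 1.** For an $(\alpha,R)$-witness $w$, write $u=g*w$ and $f=T_\alpha w$. The transforms of $w,u,f$ are entire and equal $1$ at the origin.

(a) With $\pi_R=P\{|Y|\le2R\}$, we have $1\le\|u\|_1\le\pi_R\|w\|_1$. Also $(1-\alpha)\|w\|_1\le1+\alpha\|u\|_1\le(1+\alpha)\|u\|_1$. Thus $\pi_R\ge(1-\alpha)/(1+\alpha)$, which fails for small $R$.

(b) Suppose that a witness exists. Then $g^{ft}=u^{ft}/w^{ft}$ extends meromorphically to $\mathbb C$ and is analytic at $0$. A characteristic function that is analytic at $0$ belongs to a law with an exponential moment [19, Chapter 7]. This excludes the first case. In the second case $u^{ft}$ decays exponentially, so $u$ is real analytic. As $u$ has compact support, this contradicts $\int u=1$. A non-integer $\kappa$ is excluded by the branch point at $t=i$.

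For integer $\kappa$, write $g^{ft}(t)=1/\Pi(it)$, with $\Pi(z)=(1+z)^\kappa$ or $(1-z^2)^\kappa$. Put $\Pi_\alpha=(1-\alpha)\Pi+\alpha$. Then
$$\int f(x)e^{-zx}dx=\Pi_\alpha(z)\int u(x)e^{-zx}dx,\qquad z\in\mathbb C.\tag{8}$$
For odd $\kappa$ and $\alpha<1$, the polynomial $\Pi_\alpha$ has a real root. This is impossible, since the left side of (8) is positive for real $z$.

(c) Write $\partial=d/dx$. For $u\in C_c^\infty$, the function $w=\Pi(\partial)u$ satisfies $g*w=u$ and $T_\alpha w=\Pi_\alpha(\partial)u$. Taking $u$ to be a density with small support shows that $M_g(1)=0$.

For even $\kappa$ and $0<\alpha<1$, $\Pi_\alpha$ is a positive multiple of a product of factors $(z-a)^2+d^2$ with $a\in\mathbb R$ and $d>0$. In the sense of distributions,
$$\big((\partial-a)^2+d^2\big)\big[e^{ax}\sin(dx)1_{[0,\pi/d]}(x)\big]=d\,\delta_0+d\,e^{a\pi/d}\delta_{\pi/d}\ge0,$$
where $\delta_x$ is the unit mass at $x$. Convolve the bracketed functions, one for each factor, with each other and with a smooth density of small support. After translation and normalization, this gives a function $u$ for which $w$ is a witness. Hence $M_g(\alpha)\le\sum\pi/(2d)$, the sum running over the factors.

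For $\Pi(z)=(1+z)^2$ there is a single factor, with $a=-1$ and $d=\sqrt{\alpha/(1-\alpha)}$. For any witness, (8) at $z=-1+id$ gives $\int f(x)e^x\cos(dx)\,dx=0$. This forces $R>\pi/(2d)$, so $M_g(\alpha)=\pi/(2d)$.

(d) By Titchmarsh's theorem [20, Theorem 4.3.3], convex hulls of compact supports add under convolution. Hence $\operatorname{supp}w\cup\operatorname{supp}(g*w)$ has diameter at least $\operatorname{diam}(\{0\}\cup\operatorname{supp}g)$. Suitably placed densities $w$ with small support approach this bound. □

**Proof of Theorem 1.** In case (i), take $U=U_0\cap A$. All bounds below are uniform over $\alpha\in U$ and $f$ in the ball. Put
$$b=\beta(\alpha_0)+\tfrac12,\qquad\tau=\sqrt{\ln n/n},\qquad s'=s-(1/r-1/p)_+ .$$

*Step 1: the first half of the sample.* Let $F$ be the distribution function of $f$, and let $\Omega_0=\{\|\hat\Phi-T_\alpha F\|_\infty\le\delta_n\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] gives
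$$P(\Omega_0^c)\le2e^{-2n_1\delta_n^2}\le n^{-p}.$$
On $\Omega_0$, the value $a=\alpha$ satisfies the constraint in (4). Hence $\hat\alpha=\alpha$ in cases (ii) and (iii). In case (i), Lemma 3 gives
$$|\hat\alpha-\alpha|\le2\delta_n/c,\tag{9}$$
so $\hat\alpha$ stays in a compact subset of $[0,1)$. In every case, $\beta(\hat\alpha)=\beta(\alpha_0)$ and $\Gamma(\hat\alpha)\lesssim1$.

On $\Omega_0$, the number $\hat H-1$ differs by at most $2n^{1/4}\delta_n$ from the largest average of $h$ over an interval of length $n^{-1/4}$. Since $h$ inherits the Hölder bound of $f$, we get $\|h\|_\infty\le\hat H\le\|h\|_\infty+2$. In particular, $\sigma_j\lesssim2^{j\beta(\alpha_0)}n^{-1/2}$.

*Step 2: the empirical coefficients.* Condition on a first half-sample in $\Omega_0$, and write $f_{jk}=\langle f,\vartheta_{jk}\rangle$. Since $h=T_{\hat\alpha}f+(\alpha-\hat\alpha)Df$, Lemma 2 gives
$$Ey_{jk}=f_{jk}+(\alpha-\hat\alpha)\langle K_{\hat\alpha}\vartheta_{jk},Df\rangle.$$
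The last term vanishes in cases (ii) and (iii). In case (i), (7) and (9) bound it by a constant times $\delta_n2^{-j_0/2}=o(n^{-1/2})$. Therefore
$$|Ey_{jk}-f_{jk}|\le\sigma_j.\tag{10}$$

Fix $j$ and let $\xi_k=(y_{jk}-Ey_{jk})/\sigma_j$. By (6) and $\|h\|_\infty\le\hat H$, we have $E\langle x,\xi\rangle^2\le\|x\|_2^2$. By (6) again, each of the $n_2$ summands of $\xi$ has Euclidean norm at most $2\sqrt{2^j/n_2}\le3/\sqrt{\ln n}$.

Since $n^{1/(5m)}\le eN_j\le n$, Lemma 4 applies, with failure probability at most $n^{-p-1}$. Combine it with (10) and sum the failure probabilities over the levels. With conditional probability at least $1-n^{-p}$, the vectors $\Delta_j=(y_{jk}-f_{jk})_k$ satisfy
$$(\Delta_j)^*_{\lceil i/2\rceil}\le13\gamma\sigma_j\sqrt{\ln(2eN_j/i)}\le\lambda_{ji}\qquad\text{for all }i,j.\tag{11}$$

Let $\Omega_1$ be the event on which $\Omega_0$ and (11) both hold. For large $n$ we have $0\le f\le\ln n$. Thus $|\hat f_n-f|\le1_I\ln n$ always, and $|\hat f_n-f|\le|\tilde f_n-f|$ on $\Omega_1$. The complement of $\Omega_1$ contributes $O(n^{-p}\ln^pn)=o(\rho_n(\alpha_0))$ to the risk. It remains to prove that $\|\tilde f_n-f\|_p^p\lesssim\rho_n(\alpha_0)$ on $\Omega_1$.

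*Step 3: bounds for one level.* Write $\tilde f_n-f=\sum_{j\ge j_0-1}u_j$, where $u_j=\sum_k(\tilde y_{jk}-f_{jk})\vartheta_{jk}$ and $\tilde y_{jk}:=0$ for $j>j_1$. For finite $t$,
$$\sum_{i\le N}\ln^{t/2}(eN/i)\le N\int_0^1\ln^{t/2}(e/x)\,dx\lesssim N.$$
Lemmas 1 and 5 therefore give, for each fixed $t\in[1,\infty)$,
$$\|u_j\|_t\lesssim2^{jb}n^{-1/2},\qquad\|u_j\|_\infty\lesssim2^{jb}\tau\qquad(j\le j_1),\tag{12}$$
$$\|u_j\|_r\lesssim c_j2^{-js},\qquad\|u_j\|_p\lesssim2^{-js'}\qquad(j\ge j_0).\tag{13}$$
The last bound uses $\ell^r\subset\ell^p$ if $p\ge r$, and Hölder's inequality with $N_j\sim2^j$ if $p<r$.

Because $2s+2b<4m$ and $s'>\theta$,
$$\|u_{j_0-1}\|_p+\sum_{j>j_1}\|u_j\|_p\lesssim n^{\frac b{4m}-\frac12}+\Big(\frac{\ln n}n\Big)^{s'}\lesssim n^{-\theta}.$$
From now on, sums run over $j_0\le j\le j_1$.

*Step 4: summation.* Note that $\omega=sr-b(p-r)$. The first term in the definition of $\theta$ is the smaller one when $\omega>0$, the second is smaller when $\omega<0$, and they agree when $\omega=0$.

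Suppose $\omega>0$, and define $J$ by $2^J=n^{1/(2s+2b)}$. Then $2^{Jb}n^{-1/2}=2^{-Js}=n^{-\theta}$, and (12) gives $\sum_{j\le J}\|u_j\|_p\lesssim n^{-\theta}$. If $p\le r$, (13) gives the same bound for the sum over $j>J$.

If $p>r$, write $1/p=(1-\mu)/r+\mu/t$ with $t>p$. As $t\to\infty$, the number $\eta:=s(1-\mu)-b\mu$ tends to $\omega/p$. Fix a finite $t$ with $\eta>0$. Then
$$\|u_j\|_p\le\|u_j\|_r^{1-\mu}\|u_j\|_t^\mu\lesssim n^{-\theta}2^{-(j-J)\eta},$$
and the sum over $j>J$ is again $O(n^{-\theta})$.

Suppose $\omega<0$, so that $p>r$. Define $J$ by $2^{-J(s-1/r+b)}=\tau$. Then $\tau^{p-r}2^{-J\omega}=2^{-Js'p}=\tau^{2\theta p}$. For $j\le J$ use
$$\|u_j\|_p^p\le\|u_j\|_\infty^{p-r}\|u_j\|_r^r\lesssim\tau^{p-r}2^{-j\omega},$$
and for $j>J$ use (13). Both sums are geometric, so $\sum_j\|u_j\|_p\lesssim\tau^{2\theta}$.

Suppose $\omega=0$, so that $p-r=2\theta p>0$. By (12), $|u_j|\le B_j:=C2^{jb}\tau$. Define $W(x)\ge0$ by $W(x)^p=\sum_jB_j^{p-r}|u_j(x)|^r$. Then
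$$|u_j(x)|\le\min\Big\{B_j,\ W(x)\big(W(x)/B_j\big)^{(p-r)/r}\Big\}.$$
Use the first bound when $B_j\le W(x)$ and the second otherwise. Since $(B_j)$ is geometric, $\sum_j|u_j(x)|\lesssim W(x)$. Integration, (13) and $\|(c_j)\|_q\le L$ now give
$$\Big\|\sum_ju_j\Big\|_p^p\lesssim\sum_jB_j^{p-r}\|u_j\|_r^r\lesssim\tau^{p-r}\sum_jc_j^r\lesssim\tau^{2\theta p}(\ln n)^{(1-r/q)_+}.$$
This proves the theorem. □

The lower bounds use two standard facts [22, Chapter 2]. Suppose that $Q$ laws have pairwise Kullback–Leibler divergences at most $C$.

- If $Q=2$, every test has maximal error probability at least $e^{-C}/4$. One of the two divergences suffices here.
- For any $Q\ge2$, the average error probability is at least $1-(C+\ln2)/\ln Q$ (Fano's inequality).

**Proof of Theorem 2.** Write $\alpha=\alpha_0$, and fix $R$ with $M_g(\alpha)<R<M/(2\nu-1)$. Choose a smooth witness $w_0$ such that $w_0$ and $g*w_0$ have compact support in $(-R,R)$. Since $g^{ft}(t)\ne1$ for $t\ne0$, we have $Dw_0\ne0$.

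If $\alpha=0$, then $w_0$ is a density. For a fixed $a\in U\setminus\{0\}$, the pairs $(a,w_0)$ and $(0,T_aw_0)$ give the same law of $Z$. Both densities lie in the ball for large $L$, and they differ. The risk is then bounded below by a positive constant. So assume $\alpha>0$.

For $1\le i<\nu$, let $\chi_i$ be a smooth density that is positive on $(-2iR,2iR)$ and zero elsewhere, and put $w_i=w_0*\chi_i$. For $0\le i<\nu$, put $f_i=T_\alpha w_i$ and $v_i=Dw_i$. Then $f_i$ is a density, and
$$\int v_i=0,\qquad Df_i=T_\alpha v_i.\tag{14}$$
Let $f_\nu$ be a smooth density supported in $I$ and positive on $[-(2\nu-1)R,(2\nu-1)R]$.

For $i<\nu$, both $f_i$ and $v_i$ vanish outside $[-(2i+1)R,(2i+1)R]$. The function $f_{i+1}$ is positive on that interval; for $i+1<\nu$ this holds because $f_{i+1}=f_0*\chi_{i+1}$. Hence there is $C>0$ with
$$|v_i|\le Cf_{i+1}\qquad(0\le i<\nu).\tag{15}$$

For small $\eta>0$, put $a=\alpha-\eta\in U$ and $z=\sum_{i=0}^\nu(C\eta)^i$. Define
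$$f^{(1)}=\frac1z\sum_{i=0}^{\nu}(C\eta)^if_i,\qquad f^{(0)}=f^{(1)}-\frac\eta z\sum_{i=0}^{\nu-1}(C\eta)^iv_i .$$
By (14) and (15), both are densities supported in $I$. They are bounded linear combinations of fixed $C_c^\infty$ functions, so they lie in the ball when $L$ is large. Since $v_0\ne0$, we have $\|f^{(1)}-f^{(0)}\|_p\gtrsim\eta$.

Let $h_1=T_af^{(1)}$ and $h_0=T_\alpha f^{(0)}$. By (14), all terms with $i<\nu$ cancel in their difference:
$$h_0-h_1=\frac{\eta(C\eta)^\nu}{z}Df_\nu .$$
Moreover, $h_1\ge z^{-1}(C\eta)^\nu T_af_\nu$ and $|Df_\nu|\le T_af_\nu/\min\{a,1-a\}$. As $\|Df_\nu\|_1\le2$,
$$\int h_0\ln\frac{h_0}{h_1}\le\int\frac{(h_0-h_1)^2}{h_1}\le\frac{2C^\nu\eta^{\nu+2}}{\min\{a,1-a\}}.$$
Take $\eta=n^{-1/(\nu+2)}$ if $\alpha<1$, and $\eta=n^{-1/(\nu+1)}$ if $\alpha=1$. The divergence between the two laws of the sample then stays bounded. The two-point bound gives a risk of order at least $\eta^p$. □

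**Proof of Theorem 3.** Let $f_0$ be a smooth density supported in $I$ and equal to a constant $c_*>0$ on $[-M/2,M/2]$. Let $L\ge2\|f_0\|_{B^s_{r,q}}$.

In $[-M/2,M/2]$ choose disjoint intervals, called blocks, of which $d_j$ are assigned to level $j$. Each block of level $j$ is to contain the pairwise disjoint supports of $Q\ge4$ wavelets $\psi_{jk}$. In every block, select one of these wavelets uniformly and independently, and add $\mu$ times it to $f_0$.

Suppose that the four numbers
$$Q\sum_jd_j2^{-j},\qquad\mu\max_{d_j>0}2^{j/2},\qquad\big\|\big(\mu\,d_j^{1/r}2^{j(s+\frac12-\frac1r)}\big)_j\big\|_q,\qquad\frac{n\mu^2}{\ln Q}\tag{16}$$
are below a small enough constant. Then the blocks exist, and all resulting functions belong to the ball and exceed $c_*/2$ on the blocks.

Fix the selections outside one block of level $j$. On that block, the $Q$ remaining densities have mutual $L^p$ distances $\sim\mu2^{j(1/2-1/p)}$. Their pairwise divergences are at most $4\mu^2/c_*$. The Markov kernel $T_\alpha$ does not increase divergences, so the laws of the sample have divergences at most $\frac14\ln Q$. By Fano's inequality, every test errs with average probability at least $1/4$. Summing over the blocks, the Bayes risk is at least a constant times
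$$\mu^p\sum_jd_j2^{j(p/2-1)}.\tag{17}$$

In the following choices, $c>0$ is a small constant.

If $\omega>0$, use a single level with $2^j\sim n^{1/(2s+1)}$, and take $d_j=\lfloor c2^j\rfloor$, $Q=4$ and $\mu=cn^{-1/2}$. The numbers (16) are small, and (17) is of order $n^{-\theta p}$.

If $\omega<0$, or if $\omega=0$ and $q\le r$, use a single level with $2^{-j(s+1/2-1/r)}\sim\tau$, and take $d_j=1$, $Q=\lfloor c2^j\rfloor$ and $\mu=c\tau$. The numbers (16) are small because $s>1/r$, and (17) is of order $\tau^{2\theta p}$.

If $\omega=0$ and $q>r$, then $p=r(2s+1)>r+2$. Choose $r/p<a_1<a_2<r/(p-2)$, so that $a_2<1$. Use all levels with $n^{a_1}\le2^j\le n^{a_2}$; their number is $\ell\sim\ln n$. With $\eta=(a_1p-r)/4>0$, take
$$d_j=\big\lfloor\ell^{-r/q}\tau^{-r}2^{-j(p/2-1)}\big\rfloor,\qquad Q=\lfloor n^\eta\rfloor,\qquad\mu=c\tau .$$
The choice of $a_1$ and $a_2$ gives $1\le d_j\le2^jn^{-2\eta}$. The first two numbers in (16) tend to zero, the third is at most $c$, and the fourth is $O(c^2)$. Finally, (17) is of order $\tau^{p-r}\ell^{1-r/q}\sim\rho_n(\alpha)$. □

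## 4. Conclusions

For Besov densities with $1/r<s<m$ on a known interval $[-M,M]$, the need to know a contamination probability $\alpha<1$ is decided by the critical radius $M_g(\alpha)$. Below it, one wavelet estimator attains the exact minimax rate of the model with known $\alpha$. Above it, no estimator does so locally uniformly over the whole Besov scale. Under (2), the same estimator also sharpens (3) at $\alpha=1$.

Some questions remain open. We have not treated the boundary $M=M_g(\alpha)$, nor determined the exact rate above it. At $\alpha=1$ we claim no optimality for $\rho_n(1)$, since (2) bounds $g^{ft}$ only from below. The constants in Theorem 1(i) are not uniform as $\alpha\to1$, and the threshold constant was chosen for the proof and has not been tuned for computation.
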